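\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}


\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\free}{{\rm free}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{On the spectrum of a random graph with an arbitrary degree sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $A$ be the adjacency matrix of a uniform random simple graph with prescribed degrees $d_1,\dots,d_n$,
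and let $\sigma^2$ be the largest row sum of the matrix of variances of its entries.
We show that with high probability the spectrum of $A$, or of any fixed symmetric shift of $A$,
is within Hausdorff distance $C(1+\sigma)^{20/21}\ln^Cn$ of the spectrum of the semicircular operator
with the same mean and covariance. Once $\sigma$ exceeds a fixed power of $\ln n$, this locates
all edges, gaps and outliers up to $o(\sigma)$, with no other assumption on the degrees.
In the same range we deduce that $\|A-\E A\|\leq(2+o(1))\max_i\sqrt{d_i(1-d_i/n)}$.
We determine this norm asymptotically when every row sum of the variance matrix exceeds a fixed power of $\ln n$.
\end{abstract}

\section{Introduction}

A sequence ${\bf d}=(d_1,\dots,d_n)$ is {\it graphical} if some simple graph on $\{1,\dots,n\}$ has these degrees.
Given such a sequence, we denote by $A$ the adjacency matrix of a graph chosen uniformly among all its realizations, and set
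$$X:=A-\E A,\quad p_{ij}:=\E A_{ij},\quad w_{ij}:=p_{ij}(1-p_{ij}),\quad s_i:=\sum_{j}w_{ij},\quad \sigma^2:=\max_{i}s_i.$$
The fluctuation $X$ has norm of order $\sigma$ in the classical examples. Our goal is to find the spectrum of $A$ up to an error $o(\sigma)$.

When all degrees are equal to $d$, the matrix $A$ is jointly exchangeable, that is, its law is invariant under relabelling of the vertices.
Tikhomirov and Youssef \cite{TY1} used this symmetry to pass from $A$ to an off-diagonal corner,
which is a directed graph with almost constant prescribed degrees. In this way they bounded the non-trivial eigenvalues
of dense regular graphs by $O(\sqrt d)$ \cite{TY2}, complementing \cite{BFSU,CGJ}.
For fixed $d$ the sharp result is due to Friedman \cite{Fr}. For growing $d$, the asymptotic value $2\sqrt{d(1-d/n)}$
conjectured by Vu \cite{Vu} was established in \cite{BHKY,Sarid,He}.

Less is known about irregular graphs. There are bounds up to a constant factor when the degrees are comparable or the graph is
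biregular \cite{BFSU,TY2,Zhu}, results on spectral edges for bounded degrees \cite{BDH,DM}, limit theorems for the
empirical spectral distribution \cite{DLZ}, and descriptions of dense graphs through their edge counts on large sets \cite{CDS,BH}.
On the other hand, for Gaussian matrices and for sums of independent matrices there is a general theory
which locates the spectrum by means of a deterministic operator \cite{BBvH,BCSvH,BvH}; see \cite{BDM} for an extension to
certain dependent models.

Let us recall this operator. If $Y$ is a centered random real symmetric matrix, write $\E\,Y\otimes Y=\sum_kY_k\otimes Y_k$
with non-random symmetric $Y_k$, and put $Y_\free:=\sum_kY_k\otimes{\sf s}_k$, where $({\sf s}_k)$ is a free semicircular family.
For a symmetric matrix $B$ we abbreviate $B\otimes 1+Y_\free$ to $B+Y_\free$. Its spectrum depends only on $B$ and on the
covariance of $Y$. It is determined by the matrix Dyson equation $M(z)^{-1}=z-B-\E\,YM(z)Y$, and its upper edge is given by
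Lehner's formula \cite{Lehner}, \cite[(1.6)]{BCSvH}:
\begin{equation}\label{eq: lehner}
\max\spec(B+Y_\free)=\inf_{M\succ0}\lambda_{\max}\bigl(B+M^{-1}+\E\,YMY\bigr).
\end{equation}

The theory just mentioned does not apply to $A$ directly, since all entries are tied by the degree constraints.
Moreover, a general degree sequence has no symmetry, and it may combine dense parts, sparse parts and almost deterministic parts.
Nevertheless, the same operator gives the answer.
We write $d_H$ for the Hausdorff distance.

\begin{theorem}\label{th: main}
There is a universal constant $C$ for which the following is true. Let $n\geq3$, let ${\bf d}$ be any graphical sequence of length $n$,
and let $B$ be any non-random real symmetric $n\times n$ matrix. Then with probability at least $1-n^{-10}$,
$$d_H\bigl(\spec(B+X),\,\spec(B+X_\free)\bigr)\leq C(1+\sigma)^{20/21}\ln^Cn.$$
\end{theorem}

The error is $o(\sigma)$ as soon as $\sigma$ exceeds a sufficiently large power of $\ln n$. The theorem gives no sharp information
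below that range, and the exponents are not optimized.
The choice $B=\E A$ describes the adjacency matrix, and $B=\E A-\diag({\bf d})$ describes the Laplacian, up to sign.
Uniform rectangular $0/1$ matrices with arbitrary feasible row and column sums are covered as well.
Indeed, if one side of a bipartite graph is turned into a clique, then a count of degrees shows that in every realization of the new sequence
that side is a clique and the other side is independent.

The operator $X_\free$ involves all covariances of the entries of $A$. For the norm we can do with the variances alone. Define
$$\kappa:=\inf_{x\in(0,\infty)^n}\ \max_{i\leq n}\Bigl(\frac1{x_i}+\sum_jw_{ij}x_j\Bigr).$$
This is the value of \eqref{eq: lehner} for $B=0$ and independent entries with variances $w_{ij}$, and it satisfies $\sigma\leq\kappa\leq2\sigma$.

\begin{theorem}\label{th: main2}
There is a universal constant $C$ such that for every graphical sequence of length $n\geq3$, with
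$R:=C(1+\sigma)^{20/21}\ln^Cn$, we have with probability at least $1-n^{-10}$
$$\kappa-R\leq\|A-\E A\|\leq2\sigma+R.$$
If in addition $s_i\geq s>0$ for all $i$, then on the same event
$$\|A-\E A\|\leq\kappa+R+C\sigma s^{-1}\ln^Cn.$$
\end{theorem}

By concavity, $s_i\leq d_i(1-d_i/n)$. Hence the upper bound in Vu's conjecture extends to irregular graphs.

\begin{cor}
Let $D:=\max_id_i(1-d_i/n)$. If $D\geq\ln^{C'}n$ for a large universal constant $C'$, then with probability at least $1-n^{-10}$,
$$\|A-\E A\|\leq(2+o(1))\sqrt D,$$
where $o(1)\to0$ as $n\to\infty$, uniformly over such graphical sequences.
\end{cor}

When all $s_i$ exceed a large power of $\ln n$, Theorem~\ref{th: main2} gives $\|X\|=(1+o(1))\kappa$.
For regular graphs $\kappa=2\sigma$, so the constant $2$ is optimal.
We do not give closed formulas for the $p_{ij}$, but to evaluate $\kappa$ it is enough to know the $w_{ij}$ up to a factor $1+o(1)$.
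For example, if in addition $m:=\sum_id_i\gg\max_id_i^2$, then $p_{ij}=(1+o(1))d_id_j/m$ \cite{McKay},
and $\|X\|$ is asymptotic to the infimum of those $t$ for which
$$\frac1m\sum_i\frac{d_i}{t-hd_i}\leq h\quad\mbox{for some }0<h<t/\max_id_i.$$
Some lower bound on the $s_i$ is necessary here. For $2\times k$ matrices with column sums $1$ and row sums $k/2$
we have $\|X\|=\sqrt{k/2}$, while $\kappa=(\sqrt k+\sqrt2)/2$. In particular, Theorem~\ref{th: main} would be false
with the covariance of a model with independent edges.

The proof restores, approximately, the symmetry on which \cite{TY1} relies. We show that for every degree sequence the vertices split into
classes of almost exchangeable vertices, each class interacting with few others. Reversible moves inside the classes yield
an approximate Gaussian integration by parts formula with a random kernel. To replace the kernel by its mean, we represent
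two independent copies of $A$ as opposite vertices of a random discrete cube.
The interpolation of high resolvent moments, and the use of complex interpolation for trace inequalities, come from \cite{BBvH,BvH}.
An approach to universality for independent sums through exchangeable pairs is given in \cite{Tropp26}.

Section~2 contains notation and the cube representation. The classes are constructed in Section~3 and the moves in Section~4.
Theorem~\ref{th: main} is proved in Section~5 and Theorem~\ref{th: main2} in Section~6.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{S_r}$ for the Schatten norms, and
$\langle M,M'\rangle=\Tr M^tM'$. The standard basis is $e_1,\dots,e_n$, and $\one_I$ is the indicator vector of $I$.
Absolute values and the inequality $\leq$ are understood entrywise, while $\preceq$ is the semidefinite order.

Both theorems are trivial for bounded $n$, so we assume that $n$ is large. The letters $C,c$ stand for positive universal constants,
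and $L$ for a quantity $C\ln^Cn$; all three may change from line to line. We write $a\lesssim b$ for $a\leq Lb$.
A quantity is {\it negligible} if its size is at most $\exp(-c\ln^2n)$, and an event holds {\it with overwhelming probability} (w.o.p.)
if its complement has negligible probability. We freely intersect $n^C$ such events, and we discard their complements
when taking expectations of variables bounded by $n^C$.

We need three known facts. First, if $(\Delta_k)$ are symmetric $m\times m$ martingale differences and $\Delta_k^2\preceq V_k$ with $V_k$ non-random,
then by the matrix Azuma inequality \cite[Theorem~7.1]{Tropp12},
$$\Prob\Bigl\{\Bigl\|\sum_k\Delta_k\Bigr\|\geq t\Bigr\}\leq2m\exp\Bigl(-\frac{t^2}{8\|\sum_kV_k\|}\Bigr).$$
Next, let $G$ be a centered symmetric $n\times n$ Gaussian matrix, let $\varsigma^2:=\|\E G^2\|$, and let $v^2$ be the norm of the
covariance matrix $\Cov(G)$ of its entries. By \cite[Theorem~4.1]{Tropp12} and \cite[Lemma~2.5]{BBvH},
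\begin{equation}\label{eq: crude}
\|G\|\lesssim\varsigma\ \mbox{ w.o.p.},\qquad\|G_\free\|\leq2\varsigma.
\end{equation}
Finally, by \cite[Theorem~2.2]{BCSvH}, for every symmetric $B$ and $t\geq0$,
\begin{equation}\label{eq: intrinsic}
\Prob\bigl\{d_H(\spec(B+G),\spec(B+G_\free))>C\sqrt{v\varsigma}\,\ln^{3/4}n+Cvt\bigr\}\leq e^{-t^2}.
\end{equation}

Decompositions of the difference of two graphs into alternating circuits are classical (see \cite{KTV}), and so is the structure
of minimal circuits (see \cite{OH}). We need a version in which the circuits carry independent signs, as they do for two perfect matchings.
Given vectors $(v_e)_{e\in F}$, we call $\zeta\in\{\pm1\}^F$ a {\it balanced signing} of $F$ if $\sum_{e\in F}\zeta_ev_e=0$.

\begin{lemma}\label{l: pieces}
Let $(v_e)_{e\in U}$ be a finite family of integer vectors with $\|v_e\|_1\leq2$ which admits a balanced signing, and let $\zeta$ be a uniform one.
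There is a random partition of $U$ into {\rm pieces}, each having exactly two balanced signings, such that given the partition the restrictions of $\zeta$
to the pieces are independent uniform balanced signings. Every piece $F$ satisfies
$$\sum_{e\in F}|v_e(i)|\leq4\ \mbox{ for each coordinate }i,\qquad\sum_{e\in F}(2-\|v_e\|_1)\leq2.$$
\end{lemma}
\begin{proof}
If $U$ has more than two balanced signings, choose $\zeta'$ uniformly among those different from $\pm\zeta$, and put
$U_1:=\{\zeta=\zeta'\}$, $U_2:=\{\zeta\neq\zeta'\}$. The possible pairs $(\zeta,\zeta')$ are equally likely. They are in bijection with
ordered partitions of $U$ into two non-empty sets, each equipped with a balanced signing. Thus, given $(U_1,U_2)$, the two restrictions of $\zeta$
are independent uniform balanced signings. The first assertion follows by induction.

Consider a piece $F$. After changing signs, we may assume that its vectors sum to zero, and then no proper non-empty subfamily does.
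If one of them is zero, then $|F|=1$ and we are done. Otherwise we construct a walk $x_0,x_1,\dots$ in $\{0,\pm e_1,\pm e_2,\dots\}$
whose steps are distinct members of the family. If there is a vector with $\|v_e\|_1=1$, take $x_0=0$ and $x_1=v_e$.
If there is none, write one of the vectors as $x_1-x_0$ with $x_0,x_1\neq0$.
Suppose that $x_0,\dots,x_k$ are distinct. Then $x_k\neq0$ (in the second case, by parity). The unused vectors sum to $x_0-x_k$, so one of them
has a negative inner product with $x_k$, and adding it to $x_k$ gives an admissible $x_{k+1}$.
At the first repetition we obtain a cycle, whose steps sum to zero and therefore exhaust $F$.
Each point of the cycle is incident with two steps. Applied to $\pm e_i$ this gives the first inequality, and applied to $0$ it gives the second.
\end{proof}

Let $A'$ be an independent copy of $A$, let $X':=A'-\E A$, and let $U$ be the set of pairs $\{i,j\}$ with $A_{ij}\neq A'_{ij}$.
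Given $A+A'$, the difference $A-A'$ is a uniform balanced signing of $U$ for the vectors $v_{\{i,j\}}=e_i+e_j$.
By Lemma~\ref{l: pieces}, there are a $\sigma$-field $\G$, with $A+A'$ measurable, and a $\G$-measurable family of symmetric $\{0,\pm1\}$-matrices $g$,
with disjoint supports and at most four non-zero entries in each row, such that
\begin{equation}\label{eq: cube}
A=A(\zeta),\quad A'=A(-\zeta),\qquad\mbox{where }\ A(\zeta):=\frac{A+A'}2+\frac12\sum_g\zeta_g\,g,
\end{equation}
and the $\zeta_g$ are independent uniform signs given $\G$. We say that $g$ {\it touches} $i$ if its $i$-th row is non-zero.
The graphs $A(\zeta)$, for all values of the signs, form {\it the cube}. For a function $F$ of the graph, $\partial_gF$ denotes
any difference of the values of $F$ at two points of the cube which differ by $\pm g$.
Bounds on $\partial_gF$ are always meant to hold for all such pairs of points.

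Revealing the signs one at a time, we get, conditionally on $\G$, a martingale decomposition
\begin{equation}\label{eq: martingale}
F(A)-F(A')=\sum_g\Delta_g,
\end{equation}
where $\Delta_g$ is an odd function of $\zeta_g$ and a convex combination of values of $\partial_gF$.

\begin{lemma}\label{l: concentration}
Let $F$ take values in matrices with at most $n$ rows and columns, with $\|F\|\leq n^C$, and let $t\geq1$.
Assume that w.o.p.\ there are $\G$-measurable matrices $V_g,V_g'$ with
$$\partial_gF(\partial_gF)^t\preceq V_g,\quad(\partial_gF)^t\partial_gF\preceq V'_g,\quad\Bigl\|\sum_gV_g\Bigr\|,\ \Bigl\|\sum_gV'_g\Bigr\|\lesssim t^2.$$
Then $\|F(A)-\E F(A)\|\lesssim t$ w.o.p.
\end{lemma}
\begin{proof}
The Azuma inequality for the symmetric dilation of \eqref{eq: martingale} gives $\|F(A)-F(A')\|\lesssim t$ w.o.p.
By Markov's inequality, w.o.p.\ the conditional probability of failure given $A$ is negligible. It remains to average over $A'$.
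\end{proof}

\begin{lemma}\label{l: rows}
For all $i,j$ we have $\sum_k|\Cov(A_{ij},A_{ik})|\leq4w_{ij}$. Consequently, the covariance matrix $K_i$ of the $i$-th row satisfies
$K_i\preceq4\diag(w_{ij})_{j\leq n}$, and $\|\E X^2\|\leq4\sigma^2$. Further, w.o.p.
$$\sum_j|X_{ij}|\lesssim s_i+1,\qquad|\{g:\,g\mbox{ touches }i\}|\lesssim s_i+1\qquad(i\leq n),$$
and $\|X\|^2,\ \|\sum_gg^2\|\lesssim\sigma^2+1$.
\end{lemma}
\begin{proof}
By \eqref{eq: cube}, $\Cov(A_{ij},A_{ik})=\frac12\E\sum_gg_{ij}g_{ik}$. This gives the first assertions, since $\E X^2=\sum_iK_i$.
The variable $f:=\sum_j|X_{ij}|=\sum_j(p_{ij}+(1-2p_{ij})A_{ij})$ has mean $2s_i$. If $f'$ is its analogue for $A'$, then
$\sum_{g,j}|g_{ij}|\leq f+f'$. Hence $f-f'=\sum_g\zeta_ga_g$ with $\G$-measurable coefficients satisfying $\sum_ga_g^2\leq4(f+f')$.
By the Jensen and Khintchine inequalities,
$$\|f\|_{L^q}\leq2s_i+\sqrt{8q\|f\|_{L^q}},\qquad q\geq2,$$
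so $\|f\|_{L^q}\leq4s_i+8q$. Taking $q=\ln^2n$, we obtain the two displayed bounds.
Finally, $g^2$ is at most $16$ times the coordinate projection onto the vertices touched by $g$, and Lemma~\ref{l: concentration} applies to $F(A)=A$.
\end{proof}

On indicator vectors we need to improve the bound for $\|X\|$ by a power of $\sigma$.

\begin{lemma}\label{l: blocks}
Let $\sigma\geq1$. For any fixed sets of vertices $I,J$, w.o.p.\ $|\one_I^tX\one_J|\lesssim\sigma^{2/3}\sqrt{|I||J|}$.
\end{lemma}
\begin{proof}
Assume that $|I|\leq|J|$. Lemma~\ref{l: concentration} gives $|e_i^tX\one_J|\lesssim\sqrt{|J|}$, which settles the case $|I|\leq\sigma^{4/3}$.
Otherwise put $m:=\lceil\sigma^{2/3}\rceil$ and split $I$ into at most $2|I|/m$ sets of size at most $m$.
As in the proof of Lemma~\ref{l: concentration}, it is enough to show that for each such set $I_0$ the variable
$f:=\one_{I_0}^t(A-A')\one_J$ satisfies $|f|\lesssim\sqrt m\,\sigma+m^2$ w.o.p.

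Condition on $A+A'$. Apply Lemma~\ref{l: pieces} to the vectors $e_i+e_j$, $\{i,j\}\in U$, with the coordinates in $I_0$ erased,
and then condition the signing to be balanced in these coordinates too. This produces the law of $A-A'$ together with a partition of $U$,
in which every piece has at most two edge endpoints in $I_0$. Fix the partition, and enumerate the pieces that meet $I_0$ by $\gamma=1,\dots,\ell$.
By Lemma~\ref{l: rows} we may assume that $\ell\lesssim m\sigma^2$.
Choose one of the two signings of each piece. Let $h_\gamma\in\mathbb Z^{I_0}$ be its vector of signed degrees and $y_\gamma$ its contribution to $f$,
so that $\|h_\gamma\|_1\leq2$ and $|y_\gamma|\leq2$. Then $f=\sum_\gamma\zeta_\gamma y_\gamma$, where $\zeta$ is uniform on the set $\Omega$
of balanced signings of $(h_\gamma)$.

There are at most $4m^2$ non-zero values $h$ among the $h_\gamma$. Let $\ell_h$ be the multiplicity of $h$, and $S_h$ the sum of the corresponding signs.
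Apply Lemma~\ref{l: pieces} to $(h_\gamma)$. A new piece contains at most four copies of $h$, so $\E S_h^2\leq4\ell_h$.
Hence some $\zeta\in\Omega$ has $\sum_hS_h^2/\ell_h\leq16m^2$. Every signing with the same sums $S_h$ belongs to $\Omega$. The standard estimate
$\binom{k}{(k+S)/2}\geq2^ke^{-S^2/k}/(k+1)$ now gives $|\Omega|\geq2^\ell e^{-Lm^2}$. Comparing with independent signs, we get
$$\E e^{tf}\leq\exp(Lm^2+2t^2\ell),\qquad t\in\R.$$
On the other hand, the new pieces $F$ have at most $4m$ elements. Thus $f=\sum_F\pm a_F$ with conditionally independent signs and $|a_F|\leq8m$.
Take $t=1/(8m)$. Since $\cosh x\geq e^{x^2/3}$ on $[-1,1]$, we have $\E\exp(t^2\sum_Fa_F^2/3)\leq\E e^{tf}$.
Therefore $\sum_Fa_F^2\lesssim m^4+\ell$ w.o.p., and Hoeffding's inequality completes the proof.
\end{proof}

\section{Almost exchangeable vertices}

For a pair $\theta=(j,k)$ of distinct vertices, put
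$$b_\theta:=e_j-e_k,\qquad u_\theta:=Ab_\theta+A_{jk}b_\theta,\qquad T_\theta:=\|u_\theta\|_1.$$
Thus $u_\theta(i)=A_{ij}-A_{ik}$ for $i\neq j,k$, and the two remaining coordinates vanish.
Let $\mathcal F_\theta$ be generated by $|u_\theta|$ and by all edges of the graph other than those joining $\{j,k\}$ to the support of $u_\theta$.
Given $\mathcal F_\theta$, the signs of $u_\theta$ are uniform subject to having sum $d_j-d_k$.
Resampling them is the trade of the Curveball algorithm \cite{Strona}; see also \cite{FQW}. In particular, with $0/0:=0$,
\begin{equation}\label{eq: trade}
\E(u_\theta\,|\,\mathcal F_\theta)=\frac{d_j-d_k}{T_\theta}\,|u_\theta|.
\end{equation}
It follows that $p_{ij}\geq p_{ik}$ for $i\neq j,k$ whenever $d_j\geq d_k$, and hence that
$$|s_j-s_k|\leq\sum_{i\neq j,k}|p_{ij}-p_{ik}|=|d_j-d_k|.$$
We also record that, for $i\neq j,k$,
\begin{equation}\label{eq: u upper}
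\E|u_\theta(i)|=\E\,u_\theta(i)^2\leq2w_{ij}+2w_{ik}+|p_{ij}-p_{ik}|\leq4w_{ij}+3|p_{ij}-p_{ik}|.
\end{equation}
In the opposite direction, for any $i$ and any distinct $j_1,\dots,j_8$ we have
\begin{equation}\label{eq: eight}
\sum_{r=1}^8w_{ij_r}\leq7\sum_{r=1}^7\Prob\{A_{ij_r}\neq A_{ij_{r+1}}\}.
\end{equation}
Indeed, by Lemma~\ref{l: rows},
$$\sum_{r<r'}\Var(A_{ij_r}-A_{ij_{r'}})=8\sum_rw_{ij_r}-\Var\sum_rA_{ij_r}\geq4\sum_rw_{ij_r},$$
and each of the $28$ variances on the left is at most the sum of probabilities in \eqref{eq: eight}.

\begin{lemma}\label{l: T}
For every pair $\theta=(j,k)$ we have $(s_j-9)/56\leq\E T_\theta\leq4s_j+3|d_j-d_k|$, and w.o.p.\
$|T_\theta-\E T_\theta|\lesssim\sqrt{s_j+s_k+1}$.
\end{lemma}
\begin{proof}
The upper bound follows from \eqref{eq: u upper}. We have $|\partial_gT_\theta|\leq8$, and $\partial_gT_\theta=0$ unless $g$ touches $j$ or $k$.
So the concentration follows from Lemmas~\ref{l: concentration} and~\ref{l: rows}.

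For the lower bound, take distinct $i,l\notin\{j,k\}$ with $d_i\leq d_l$, and put $u':=u_{(i,l)}$.
At most half of the non-zero coordinates of $u'$ are positive. Conditioning on $\mathcal F_{(i,l)}$, we get
$\Prob\{u'(j)=u'(k)=1\}\leq\Prob\{u'(j)=1,\,u'(k)=-1\}$. Since $u'(j)-u'(k)=u_\theta(i)-u_\theta(l)$, it follows that
$$\Prob\{A_{ji}=1,\,A_{jl}=0\}\leq2\,\Prob\{u'(j)\neq u'(k)\}\leq2\,\E\bigl(|u_\theta(i)|+|u_\theta(l)|\bigr).$$
Read the $j$-th row, without the entries $j$ and $k$, in the order of non-decreasing degrees.
The expected number of changes from $1$ to $0$ is at most $4\E T_\theta$, so the expected number of all changes is at most $8\E T_\theta+1$.
Apply \eqref{eq: eight} to consecutive groups of eight entries. At most eight off-diagonal entries are left out, each with variance at most $1/4$.
Hence $s_j\leq7(8\E T_\theta+1)+2$.
\end{proof}

If $\sigma\lesssim1$, both theorems follow from Lemma~\ref{l: rows} and \eqref{eq: crude}, because then $\|X\|,\|X_\free\|,\kappa\lesssim1$ w.o.p.
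{\it From now on we assume that $\sigma$ exceeds a sufficiently large power of $\ln n$}, and we set
$$\delta:=\sigma^{-2/7},\qquad\eps:=\sigma^{20/21}=\delta^{1/6}\sigma=\delta^{-1}\sigma^{2/3}.$$
Order the vertices so that $d_1\leq\dots\leq d_n$, and partition them into {\it classes} $V_1,V_2,\dots$ as follows.
The first unassigned vertex $j$ becomes the {\it leader} of the next class
$$V_a:=\{k\geq j:\,d_k\leq d_j+\delta s_j\},\qquad\mbox{and we put }\ \tau_a:=\max(s_j,1)\leq\sigma^2.$$
Every $k\in V_a$ has $|s_k-s_j|\leq\delta s_j$. The class is {\it heavy} if $\tau_a\geq1/\delta$, and {\it light} otherwise.
In a light class all degrees are equal. By Lemma~\ref{l: T}, there is $L_0=C\ln^Cn\geq200$ such that
\begin{equation}\label{eq: T lower}
T_\theta\geq\tau_a/100\quad\mbox{w.o.p., for all pairs $\theta$ in a class with }\tau_a\geq L_0.
\end{equation}
We assume that $1/\delta\geq L_0$, so this applies to all heavy classes.

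\begin{lemma}\label{l: classes}
There is a number $\nu=\exp(-c\ln^2n)$ with the following two properties.
\begin{enumerate}
\item If $j,k$ lie in one class and $i\neq j,k$, then
\begin{equation}\label{eq: comparable}
|p_{ij}-p_{ik}|\leq C\delta w_{ij}+\nu.
\end{equation}
\item Call $V_a$ and $V_{a'}$ {\rm adjacent} if $a=a'$ or if $w_{ij}\geq\sqrt\nu$ for some $i\in V_a$, $j\in V_{a'}$.
Then every class is adjacent to at most $L/\delta$ classes.
\end{enumerate}
\end{lemma}
\begin{proof}
In a light class $p_{ij}=p_{ik}$. In a heavy class, \eqref{eq: trade} and \eqref{eq: T lower} give
$|p_{ij}-p_{ik}|\leq100\delta\,\E|u_{(j,k)}(i)|$ up to a negligible error. Now \eqref{eq: u upper} yields \eqref{eq: comparable}.

If $j<j'$ are consecutive leaders, then $d_{j'}-d_j\geq\max(\delta s_j,1)$. By Lemma~\ref{l: T}, w.o.p.\
$T_{(j,j')}\lesssim(d_{j'}-d_j)/\delta$. Hence \eqref{eq: trade} gives, for $i\neq j,j'$ and a suitable choice of $\nu$,
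$$\Prob\{A_{ij}\neq A_{ij'}\}\lesssim\delta^{-1}(p_{ij'}-p_{ij})+\nu.$$
Fix $i$, and let $j_1<\dots<j_8$ be consecutive leaders, different from $i$, with $w_{ij_r}\geq\sqrt\nu/2$.
By \eqref{eq: eight}, $p_{ij_8}-p_{ij_1}\geq\delta w_{ij_1}/L$. Therefore the odds $p_{ij}/(1-p_{ij})$ grow by a factor of at least $1+\delta/L$
from $j_1$ to $j_8$. The leaders $j\neq i$ with $w_{ij}\geq\sqrt\nu/2$ form at most two runs of consecutive leaders, by monotonicity,
and their odds lie between $\sqrt\nu/2$ and $2/\sqrt\nu$. So there are at most $L/\delta$ of them.
Finally, applying \eqref{eq: comparable} twice, we see that the leaders $i,j$ of two distinct adjacent classes satisfy $w_{ij}\geq\sqrt\nu/2$.
\end{proof}

Let $N_a$ be the union of the classes adjacent to $V_a$, and let $\|x\|_a$ be the norm of the restriction of a vector $x$ to $N_a$. By the lemma,
\begin{equation}\label{eq: overlap}
\sum_a\|x\|_a^2\lesssim\delta^{-1}\|x\|^2.
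\end{equation}
In the rest of the paper, $\theta=(j,k)$ denotes a pair with $j<k$ lying in one class $V_a$. We put $r_\theta:=1/|V_a|$ and $\tau_\theta:=\tau_a$,
and call $\theta$ heavy or light according to its class. Note that $\sum_{\theta\ni j}r_\theta\leq1$ for every $j$, and that
$\sum_{\theta\subset V_a}r_\theta b_\theta b_\theta^t$ is the orthogonal projection onto the zero-sum vectors supported on $V_a$. Thus
$$Q_1:=\sum_{\theta\ {\rm heavy}}r_\theta b_\theta b_\theta^t,\qquad Q_2:=\sum_{\theta\ {\rm light}}r_\theta b_\theta b_\theta^t,\qquad\Pi:={\rm Id}-Q_1-Q_2$$
are mutually orthogonal projections, and the vectors $\varphi_a:=\one_{V_a}/\sqrt{|V_a|}$ form an orthonormal basis of the range of $\Pi$.
We split $X=X_1+X_2+X_3$, where
$$X_1:=Q_1X+XQ_1-Q_1XQ_1,\quad X_2:=\Pi XQ_2+Q_2X\Pi,\quad X_3:=\Pi X\Pi+Q_2XQ_2.$$

\begin{lemma}\label{l: X3}
W.o.p.\ $\|X_3\|\lesssim\eps$.
\end{lemma}
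\begin{proof}
By Lemma~\ref{l: rows}, the submatrix of $X$ on the light vertices has absolute row sums at most $L/\delta$. So $\|Q_2XQ_2\|\lesssim1/\delta$.
The entries $\varphi_a^tX\varphi_{a'}$ are at most $L\sigma^{2/3}$ in absolute value by Lemma~\ref{l: blocks}.
For non-adjacent classes they are w.o.p.\ negligible, by Chebyshev's inequality for the entries of $X$. Hence $\|\Pi X\Pi\|\lesssim\delta^{-1}\sigma^{2/3}$.
\end{proof}

We finish with some bounds which hold on the whole cube. Let $E_{ij}$ be the indicator of the event $\max(|X_{ij}|,|X'_{ij}|)\geq1/3$.
The matrix $E$ is a function of $A+A'$, and $\sum_g|g|\leq E$. W.o.p.\ each row of $E$ with index in $V_a$ has at most $L\tau_a$ ones, all within $N_a$.
Put $\hat u_\theta:=E(e_j+e_k)$. If $i\neq j,k$ and $\hat u_\theta(i)=0$, then $A_{ij}$ and $A_{ik}$ are constant on the cube,
and by \eqref{eq: comparable} they differ by less than $1$. Therefore
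$$|u_\theta|\leq\hat u_\theta\quad\mbox{at every point of the cube.}$$
Write $g\sim\theta$ if $g$ touches $j$ or $k$; otherwise $\partial_gu_\theta=0$. Then w.o.p.
\begin{equation}\label{eq: envelope}
\|\hat u_\theta\|_1\lesssim\tau_\theta,\qquad|\{g:\,g\sim\theta\}|\lesssim\tau_\theta,\qquad\sum_\theta r_\theta\hat u_\theta\lesssim\sigma^2\one,
\end{equation}
and $\hat u_\theta$ is supported on $N_a$ for $\theta\subset V_a$.

\section{Two reversible dynamics}

By a {\it dynamics} we mean a family of moves $A\to A^*$ between realizations of ${\bf d}$, with rates $\lambda\geq0$, in which every move is paired
with a reverse move of the same rate, and the total rate at any graph is at most $n^C$.
Let $Y$ be $X_1$ or $X_2$, and let $\xi$ be the increment of $Y$ in a move. With $\J M:=M-\frac12Q_1MQ_1$, define
$$Z:=Y+\sum\lambda\,\J\xi,\qquad\Gamma:=\sum\lambda\,\xi\otimes\xi,$$
where the sums are over the moves available at $A$. We want $Z$ to be small and $\Gamma$ to vary slowly on the cube.
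A family of vectors $(x_g)$ in $\mathbb C^n$ will be called {\it constant} if all $x_g$ are equal to one unit vector,
and {\it summable} if $\sum_g\|x_g\|^2\leq\sigma^2$. We say that a dynamics is {\it good for $Y$} if w.o.p.\ the following conditions hold.
\begin{itemize}
\item[(D1)] $\|Z\|\lesssim\delta\sigma$.
\item[(D2)] Every available move has $\|\xi\|^2\lesssim1/\delta$. Further, $\|\sum\lambda\,\xi^2\|\lesssim\sigma^2$, and
$\sum\lambda\langle M,\xi\rangle^2\lesssim\delta^{-1}\|M\|_{S_2}^2$ for all symmetric $M$.
\item[(D3)] For any choice of the differences $\partial_g\Gamma$, one can write $\partial_g\Gamma=\sum_\ell\pm\,\alpha_{g\ell}\otimes\beta_{g\ell}$
with real symmetric factors, so that for any two families, each of them constant or summable,
$$\sum_{g,\ell}\|\alpha_{g\ell}x_g\|\,\|\beta_{g\ell}y_g\|\lesssim
\begin{cases}\eps^3&\mbox{if at least one family is constant,}\\ \eps^4&\mbox{otherwise.}\end{cases}$$
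\end{itemize}
Put
$$\bar T_\theta:=\max(T_\theta,\tau_\theta/100),\qquad z_\theta:=\frac{d_j-d_k}{\bar T_\theta}|u_\theta|,\qquad W:=\sum_\theta r_\theta z_\theta b_\theta^t.$$
For light pairs $z_\theta=0$, and for all pairs $z_\theta=\E(u_\theta\,|\,\mathcal F_\theta)$ w.o.p.

\begin{lemma}\label{l: heavy}
There is a dynamics which is good for $X_1$ and does not change $X_2$. Moreover, $\|W-\E W\|\lesssim\delta\sigma$ w.o.p., and
$\sum_\theta r_\theta\Var\langle z_\theta,x\rangle\lesssim\delta^2\sigma^2$ for every unit vector $x\in\R^n$.
\end{lemma}
\begin{proof}
All pairs in this proof are heavy. For $g\sim\theta$ put $\gamma_{g\theta}:=|g|(e_j+e_k)$ and
$\omega_{g\theta}:=\gamma_{g\theta}+\hat u_\theta/\tau_\theta$, and let both vectors be zero otherwise. By \eqref{eq: envelope},
\begin{equation}\label{eq: omega}
\|\omega_{g\theta}\|_1\lesssim1,\qquad\sum_g\omega_{g\theta}\lesssim\hat u_\theta,\qquad\sum_\theta r_\theta\gamma_{g\theta}\leq4\cdot\one.
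\end{equation}
Since $|\partial_gu_\theta|\leq\gamma_{g\theta}$, $|\partial_g(1/\bar T_\theta)|\leq C/\tau_\theta^2$ and $|d_j-d_k|\leq\delta\tau_\theta$,
we have $|\partial_gz_\theta|\leq C\delta\,\omega_{g\theta}$.
Let $x$ be a unit vector. Using $\sum_\theta r_\theta b_\theta b_\theta^t\preceq{\rm Id}$ and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq: dW}
\|(\partial_gW)^tx\|^2\leq\sum_\theta r_\theta\langle\partial_gz_\theta,x\rangle^2\lesssim\delta^2\sum_\theta r_\theta\sum_i\omega_{g\theta}(i)x_i^2.
\end{equation}
Applying the Cauchy--Schwarz inequality with the weights $r_\theta\gamma_{g\theta}(i)$ and with the weights $r_\theta\hat u_\theta(i)$, we also get
\begin{align*}
\|(\partial_gW)x\|^2&\leq C\delta^2\sum_i\Bigl(\sum_\theta r_\theta\,\omega_{g\theta}(i)|\langle b_\theta,x\rangle|\Bigr)^2\\
&\lesssim\delta^2\sum_{\theta\sim g}r_\theta\langle b_\theta,x\rangle^2\sum_i\Bigl(\gamma_{g\theta}(i)+\frac{\sigma^2\hat u_\theta(i)}{\tau_\theta^2}\Bigr)
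\lesssim\delta^2\sigma^2\sum_{\theta\sim g}\frac{r_\theta\langle b_\theta,x\rangle^2}{\tau_\theta}.
\end{align*}
Both upper bounds are $\G$-measurable quadratic forms in $x$. By \eqref{eq: envelope} and \eqref{eq: omega}, their sums over $g$ are at most $L\delta^2\sigma^2$.
Lemma~\ref{l: concentration} gives the bound on $W-\E W$. The variance bound follows from the second inequality in \eqref{eq: dW}
and the orthogonality of the differences in \eqref{eq: martingale}.

Now we define the moves. For each $\theta$ and each $i,l$ with $u_\theta(i)=1$ and $u_\theta(l)=-1$, perform the switching $A\to A+\xi$ at rate $\lambda$, where
$$\xi=\xi_{\theta il}:=(e_l-e_i)b_\theta^t+b_\theta(e_l-e_i)^t,\qquad\lambda=\lambda_{\theta il}:=2r_\theta/\bar T_\theta.$$
For other $i,l$ we put $\lambda_{\theta il}:=0$. A switching preserves $T_\theta$, so its reverse has the same rate.
As $b_\theta$ lies in the range of $Q_1$, it preserves $X_2$ and $X_3$, and it changes $X_1$ by $\xi$.

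The vector $u_\theta$ has $(T_\theta\pm(d_j-d_k))/2$ coordinates equal to $\pm1$. So on the event \eqref{eq: T lower} we have
$\sum_{i,l}\lambda_{\theta il}(e_l-e_i)=r_\theta(z_\theta-u_\theta)$, and
$$\sum\lambda\,\xi=-(AQ_1+Q_1A)-2\sum_\theta r_\theta A_{jk}b_\theta b_\theta^t+W+W^t.$$
The left side has mean zero by reversibility, and the middle term on the right has norm at most $2$.
Subtract the expectations and use $\J(XQ_1+Q_1X)=X_1$. This gives $\|Z\|\leq C\|W-\E W\|+C$, which proves (D1).

For (D2), note that $\|\xi\|=2$, that $\xi^2\preceq4(e_ie_i^t+e_le_l^t)+2b_\theta b_\theta^t$, and that
$\sum_l(\lambda_{\theta il}+\lambda_{\theta li})\leq2r_\theta|u_\theta(i)|$. Hence
$$\sum\lambda\,\xi^2\preceq C\sum_\theta r_\theta\bigl(\diag|u_\theta|+T_\theta b_\theta b_\theta^t\bigr),\qquad
\sum\lambda\langle M,\xi\rangle^2\leq C\sum_\theta r_\theta\|Mb_\theta\|^2\leq C\|M\|_{S_2}^2,$$
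and (D2) follows from \eqref{eq: envelope}.

Finally, $\partial_g\Gamma=\sum(\partial_g\lambda_{\theta il})\,\xi_{\theta il}\otimes\xi_{\theta il}$, where
$$|\partial_g\lambda_{\theta il}|\leq\frac{Cr_\theta}{\tau_\theta}\bigl(\omega_{g\theta}(i)\hat u_\theta(l)+\hat u_\theta(i)\omega_{g\theta}(l)\bigr).$$
Therefore
$$M_g:=\sum|\partial_g\lambda_{\theta il}|\,\xi_{\theta il}^2\preceq L\sum_{\theta\sim g}r_\theta\bigl(\diag\omega_{g\theta}+b_\theta b_\theta^t\bigr).$$
By \eqref{eq: envelope} and \eqref{eq: omega}, $\|\sum_gM_g\|\lesssim\sigma^2$. Since $\tau_\theta\geq1/\delta$, we also have $\|M_g\|\lesssim\delta\sigma^2$.
Thus $(\sum_gx_g^*M_gx_g)^{1/2}$ is at most $L\sigma$ for a constant family and at most $L\delta^{1/2}\sigma^2$ for a summable one.
The sum in (D3) is bounded by a product of two such quantities. As $\sigma^2\leq\delta^{1/2}\sigma^3=\eps^3$ and $\delta\sigma^4\leq\eps^4$, we obtain (D3).
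\end{proof}

In light classes the rates of switchings need not vary slowly. There we use exact exchangeability instead.

\begin{lemma}\label{l: light}
There is a dynamics which is good for $X_2$ and has $Z=0$.
\end{lemma}
\begin{proof}
All pairs in this proof are light. For each $\theta=(j,k)$, exchange the labels $j$ and $k$ at rate $r_\theta$.
This preserves the degrees and $\E A$, and it conjugates $X$ by ${\rm Id}-b_\theta b_\theta^t$. So the increment of $X_2$ is
$$\xi=-\alpha_\theta(X),\qquad\mbox{where }\ \alpha_\theta(M):=\Pi Mb_\theta b_\theta^t+b_\theta b_\theta^tM\Pi.$$
We have $\J\xi=\xi$ and $\sum_\theta r_\theta\alpha_\theta(X)=X_2$, so $Z=0$.

Since $\E u_\theta=0$ and $\Pi b_\theta=0$, we have $\Pi Xb_\theta=\Pi u_\theta$. On the whole cube, the norm of this vector is at most
$\rho_\theta:=\|\Pi\hat u_\theta\|\lesssim\delta^{-1/2}$. Hence $\|\xi\|\leq\sqrt2\rho_\theta$, and
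$$\sum\lambda\,\xi^2\preceq2\Pi XQ_2X\Pi+\max_\theta\rho_\theta^2\,Q_2,\qquad\sum\lambda\langle M,\xi\rangle^2\leq4\max_\theta\rho_\theta^2\,\|M\|_{S_2}^2.$$
Together with Lemma~\ref{l: rows}, this proves (D2).

We turn to (D3). For $\theta\subset V_a$, the matrices $\alpha_\theta(g)$, and $\alpha_\theta(X)$ at any point of the cube, are supported on $N_a\times N_a$.
By \eqref{eq: envelope} and Lemma~\ref{l: classes},
$$\sum_{\theta\subset V_a}r_\theta\rho_\theta^2\lesssim\delta^{-1}\sum_{V_{a'}\subset N_a}\frac1{|V_{a'}|}\sum_{i\in V_{a'}}\sum_{\theta\subset V_a}r_\theta\hat u_\theta(i)
\lesssim\delta^{-2}\sigma^2.$$
Each $\theta$ has $g\sim\theta$ for at most $L/\delta$ matrices $g$. Thus
\begin{equation}\label{eq: m}
\sum_gm_{ga}^2\lesssim\delta^{-3}\sigma^2,\qquad\mbox{where }\ m_{ga}^2:=\sum_{\theta\subset V_a,\ \theta\sim g}r_\theta\rho_\theta^2.
\end{equation}
If $X^+$ and $X^-$ are the two centered points of the cube defining $\partial_g\Gamma$, then
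$$\partial_g\Gamma=\pm\sum_{\theta\sim g}r_\theta\bigl(\alpha_\theta(g)\otimes\alpha_\theta(X^+)+\alpha_\theta(X^-)\otimes\alpha_\theta(g)\bigr).$$
By the Cauchy--Schwarz inequality and the symmetry between the two families, it is enough to bound
$$S:=\sum_{g,a}h_{ga}\,m_{ga}\,\|y_g\|_a,\qquad\mbox{where }\ h_{ga}^2:=\sum_{\theta\subset V_a}r_\theta\|\alpha_\theta(g)x_g\|^2.$$
For $\theta\sim g$ we have $\|\alpha_\theta(g)x\|^2\leq32|b_\theta^tx|^2+2|b_\theta^tg\Pi x|^2$, and otherwise $\alpha_\theta(g)=0$.
Consequently $h_{ga}\leq8\|x_g\|_a$, and for a family of either kind
$$\sum_{g,a}h_{ga}^2\leq32\sum_g\sum_{\theta\sim g}r_\theta|b_\theta^tx_g|^2+2\sum_g\|g\Pi x_g\|^2\lesssim\sigma^2.$$
Hence $S\lesssim\sigma(\sum_{g,a}m_{ga}^2\|y_g\|_a^2)^{1/2}$. By \eqref{eq: overlap} and \eqref{eq: m}, this is at most $L\delta^{-2}\sigma^2\leq L\eps^3$
if $(y_g)$ is constant, and at most $L\delta^{-2}\sigma^3\leq L\eps^4$ if $(y_g)$ is summable.
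It remains to treat the case where $x_g=x$ is constant and $(y_g)$ is summable. Then
$$S\leq8\Bigl(\sum_{g,a}m_{ga}^2\|x\|_a^2\Bigr)^{1/2}\Bigl(\sum_{g,a}\|y_g\|_a^2\Bigr)^{1/2}\lesssim\delta^{-5/2}\sigma^2\leq\eps^3.\eqno\qedhere$$
\end{proof}

For either dynamics, reversibility gives for every matrix-valued function $\Phi$
\begin{equation}\label{eq: stein}
\E\langle\Phi(A),Y\rangle=\E\langle\Phi(A),Z\rangle+\frac12\E\sum\lambda\,\langle\Phi(A^*)-\Phi(A),\J\xi\rangle.
\end{equation}
Write $\tilde\Gamma:=\frac12\sum\lambda\,\J\xi\otimes\xi$, and denote by $Z_1$ the matrix $Z$ of the first dynamics.
Taking $\Phi$ linear in $Y$, or in $X_2$ for the first dynamics, we get
\begin{equation}\label{eq: second moments}
\E\,Y\otimes Y=\E\,Z\otimes Y+\E\tilde\Gamma,\qquad\E\,X_1\otimes X_2=\E\,Z_1\otimes X_2.
\end{equation}
The map $\J$ is a self-adjoint contraction of $S_2$. So the first identity and (D2) imply
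$\E\langle M,Y\rangle^2\leq\E\langle M,Z\rangle^2+L\delta^{-1}\|M\|_{S_2}^2$. Therefore, for all symmetric $M$,
\begin{equation}\label{eq: covariance}
\E\langle M,X_1+X_2\rangle^2\leq2\,\E\langle M,Z_1\rangle^2+L\delta^{-1}\|M\|_{S_2}^2.
\end{equation}

\section{Proof of Theorem~\ref{th: main}}

For a tensor $\Theta=\sum_\ell\alpha_{\ell,1}\otimes\dots\otimes\alpha_{\ell,k}$ of $n\times n$ matrices, define the norm
$$\tn{\Theta}:=\sup\Bigl\|\sum_\ell\alpha_{\ell,\pi(1)}M_1\alpha_{\ell,\pi(2)}M_2\cdots M_{k-1}\alpha_{\ell,\pi(k)}\Bigr\|,$$
where the supremum is over permutations $\pi$ and complex matrices $M_i$ of norm at most $1$.
This norm does not increase when one tensor factor is multiplied on either side by a projection.

Put $q:=\lceil20\ln n\rceil$. Given $x\in\R$ and $\eta\geq q$, consider the following functions of a real symmetric matrix $H$:
$$\phi(H):=\Tr\Bigl(\frac{\eta^2}{(H-x)^2+\eta^2}\Bigr)^q,\qquad f_\pm(H):=(5^{-q}+\phi(H))^{\pm1}.$$
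Below, $f$ denotes either of $f_\pm$. Note that $f\leq n^C$.

\begin{lemma}\label{l: derivatives}
For every $k\geq1$ and every $k$-tensor $\Theta$ of symmetric matrices,
$$|D^kf(H)[\Theta]|\leq k!\,(5q/\eta)^k\,\tn\Theta\,f(H).$$
\end{lemma}
\begin{proof}
Let $R_\pm:=\eta(H-x\pm{\rm i}\eta)^{-1}$. Then $\phi=\Tr R_+^qR_-^q$ and $DR_\pm[\alpha]=-\eta^{-1}R_\pm\alpha R_\pm$.
By induction, $D^kf(H)[\alpha_1,\dots,\alpha_k]$ is a sum of at most $k!(5q)^k$ terms of the form
$$\pm\eta^{-k}f(H)\prod_{i=1}^m\frac{\Tr{\sf w}_i}{5^{-q}+\phi(H)},\qquad m\leq k.$$
Here the word ${\sf w}_i$ contains $k_i\geq1$ of the $\alpha$'s and $2q+k_i$ resolvents, and each $\alpha$ occurs once in total.
Indeed, differentiating such a term produces at most $2qm+k+2q(m+1)\leq5q(k+1)$ terms of the next order.

Fix one term, and replace the run of resolvents which cyclically follows $\alpha_l$ by an arbitrary matrix $M_l$.
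Applied to $\Theta$, the product of traces becomes a multilinear form $\Lambda(M_1,\dots,M_k)$. We claim that
$$|\Lambda(M_1,\dots,M_k)|\leq\tn\Theta\prod_l\|M_l\|_{S_{r_l}}$$
whenever the numbers $1/r_l$ sum to $1$ within each trace.
By multilinear complex interpolation \cite[Theorem~4.4.1]{BL}, we may assume that each trace has one exponent equal to $1$ and the others infinite.
By convexity, we may assume that the corresponding matrix in the $i$-th trace is $y_iv_i^*$ with unit vectors $y_i,v_i$.
The $i$-th trace then has the form $v_i^*\alpha\cdots\alpha y_i$. Multiplying the traces, we obtain a single product in which
the words are separated by the contractions $y_iv_{i+1}^*$. This proves the claim.

If the run after $\alpha_l$ lies in ${\sf w}_i$ and has length $q_l$, take $r_l:=(2q+k_i)/q_l$.
The product of the Schatten norms in that trace is $\|R_+\|_{S_{2q+k_i}}^{2q+k_i}\leq\phi(H)$, and the lemma follows.
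\end{proof}

In particular, $f$ and its derivatives are represented by their Taylor series for increments of norm less than $\eta/(5q)$.

\begin{lemma}\label{l: replacement}
Let $(Y,Y^\circ)$ be $(X_1,X_2)$ or $(X_2,0)$, and let $G$ be an independent centered Gaussian matrix with the covariance of $Y$.
If $\eta\geq\eps\ln^Cn$ for a sufficiently large $C$, then
$$\E f(B+Y^\circ+Y)\leq3\,\E f(B+Y^\circ+G)$$
up to a negligible error, uniformly in $B$ and $x$.
\end{lemma}
\begin{proof}
We use the dynamics which is good for $Y$. First we check that w.o.p., for all $k\geq3$ and with $L$ independent of $k$,
\begin{equation}\label{eq: tensors}
\tn{\textstyle\sum\lambda\,\xi^{\otimes k}}\leq(L\eps)^k,\qquad\tn{\textstyle\sum_g\partial_g\Gamma\otimes g^{\otimes(k-2)}}\leq(L\eps)^k.
\end{equation}
The first norm is at most $\|\sum\lambda\,\xi^2\|\max\|\xi\|^{k-2}$ by the Cauchy--Schwarz inequality. So its bound follows from (D2),
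as $\sigma^2\delta^{-1/2}\leq\eps^3$ and $\delta^{-1/2}\leq\eps$.
For the second, test one of the defining products against two unit vectors. Apply the factors standing outside $\alpha_{g\ell}$ and $\beta_{g\ell}$
to the test vectors, and bound the factors between them in norm. Since $\|g\|\leq4$ and $\|\sum_gg^2\|\lesssim\sigma^2$,
we get at most $4^kL$ times a sum as in (D3). A family is constant if no copy of $g$ stands on its side, and summable otherwise.
For $k=3$ at least one family is constant. This proves \eqref{eq: tensors}.

Put $H_t:=B+Y^\circ+Y\sin t+G\cos t$ and $F(t):=\E f(H_t)$ for $0\leq t\leq\pi/2$. Gaussian integration by parts gives
$$F'(t)=\cos t\,\bigl(\E Df(H_t)[Y]-\sin t\ \E D^2f(H_t)[\E\,Y\otimes Y]\bigr).$$
Apply \eqref{eq: stein} to the gradient of $f$ at $H_t$. A move changes $H_t$ by $\xi\sin t$, and we expand in this increment on the event (D2).
In view of \eqref{eq: second moments}, up to a negligible error $|F'(t)|$ is at most the sum of the absolute values of
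$$\E Df(H_t)[Z],\qquad\E D^2f(H_t)[\E\,Z\otimes Y],\qquad\E D^2f(H_t)[\tilde\Gamma-\E\tilde\Gamma],$$
and of the expectation, restricted to an event of overwhelming probability, of
$$\sum_{k\geq3}\frac{\sin^{k-1}t}{2(k-1)!}\,D^kf(H_t)\Bigl[\sum\lambda\,\J\xi\otimes\xi^{\otimes(k-1)}\Bigr].$$
We have $\|Z\|\lesssim\eps$ w.o.p., and $\tn{\E\,Z\otimes Y}\leq\E\|Z\|\|Y\|\lesssim\delta\sigma^2\leq\eps^2$.
By Lemma~\ref{l: derivatives} and \eqref{eq: tensors}, the first two terms and the series contribute at most
$F(t)\sum_{k\geq1}(L\eps/\eta)^k$, up to a negligible error.

The third term equals $\E D^2f(H_t)[\tilde\Gamma(A)-\tilde\Gamma(A')]$. Condition on $G$, and on a realization of $\G$ for which the second bound in
\eqref{eq: tensors} holds. Write $\tilde\Gamma(A)-\tilde\Gamma(A')=\sum_g\Delta_g$ as in \eqref{eq: martingale}.
Changing the sign of $\zeta_g$ replaces $H_t$ by $H_t-\zeta_g\Psi(g)$, where $\Psi$ is the linear map $X\mapsto Y^\circ+Y\sin t$.
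Since $\Delta_g$ is odd in $\zeta_g$, the conditional expectation of $\sum_gD^2f(H_t)[\Delta_g]$ equals that of
$$\frac12\sum_g\bigl(D^2f(H_t)-D^2f(H_t-\zeta_g\Psi(g))\bigr)[\Delta_g]
=\sum_{k\geq3}\frac{D^kf(H_t)\bigl[\sum_g\pm\Delta_g\otimes\Psi(g)^{\otimes(k-2)}\bigr]}{2(k-2)!}.$$
Each $\pm\Delta_g$ is a convex combination of values of $\partial_g\tilde\Gamma$.
The maps $\J$ and $\Psi$ are combinations of at most five two-sided multiplications by projections, with coefficients in $[-1,1]$.
Hence, by \eqref{eq: tensors}, the $k$-th tensor has norm at most $(L\eps)^k$, and the third term obeys the same bound as the others.

For large $C$ we conclude that $|F'(t)|\leq F(t)/2$ up to a negligible error. Gronwall's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: main}]
Let $\eta:=\eps\ln^Cn$ with $C$ large, and put $H:=B+X_1+X_2$ and $\mathcal S:=\spec(B+X_\free)$.
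By Lemma~\ref{l: X3}, it is enough to show that $d_H(\spec H,\mathcal S)\leq3\eta$ with probability at least $1-n^{-11}$.

Let $G_1,G_2,G$ be independent centered Gaussian matrices with the covariances of $X_1$, $X_2$ and $X_1+X_2$.
Apply Lemma~\ref{l: replacement} to $(X_1,X_2)$, and then, conditionally on $G_1$, to $(X_2,0)$. This replaces $H$ by $B+G_1+G_2$.
By \eqref{eq: second moments}, the covariance tensors of $G$ and $G_1+G_2$ differ by $\E\,Z_1\otimes X_2+\E\,X_2\otimes Z_1$,
whose norm $\tn\cdot$ is at most $L\eps^2$. So Gaussian interpolation, Lemma~\ref{l: derivatives} with $k=2$ and Gronwall's inequality give
$\E f(B+G_1+G_2)\leq3\,\E f(B+G)$. Altogether, up to a negligible error,
\begin{equation}\label{eq: comparison}
\E f(H)\leq27\,\E f(B+G).
\end{equation}

Next we locate the spectrum of $B+G$. By \eqref{eq: covariance}, as operators on symmetric matrices, $\Cov(G)\preceq\Sigma:=\Sigma'+\Sigma''$,
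where $\Sigma':=2\Cov(Z_1)$ and $\Sigma'':=L\delta^{-1}{\rm Id}$. Write $G=G'+G''$ with $G':=\Sigma'\Sigma^{-1}G$ and $G'':=\Sigma''\Sigma^{-1}G$.
Then $\Cov(G')\preceq\Sigma'\Sigma^{-1}\Sigma'\preceq\Sigma'$, and likewise $\Cov(G'')\preceq\Sigma''$.
In particular, $\|\E(G')^2\|\leq2\|\E Z_1^2\|\lesssim\eps^2$, while $G''$ has parameters $v^2\lesssim1/\delta$ and $\varsigma\lesssim\sigma$.
The same linear maps split $X_\free$ into copies of $(X_3)_\free$, $G'_\free$ and $G''_\free$.
By \eqref{eq: crude} and Lemma~\ref{l: X3}, the first two have norm at most $L\eps$, and so does $G'$ w.o.p.
Applying \eqref{eq: intrinsic} to $G''$ with $t=\ln n$, we obtain
\begin{equation}\label{eq: gaussian}
d_H(\spec(B+G),\mathcal S)\leq\eta\quad\mbox{w.o.p.}
\end{equation}

Suppose that ${\rm dist}(x,\mathcal S)\geq3\eta$. By \eqref{eq: gaussian}, $\phi(B+G)\leq n5^{-q}$ w.o.p., so \eqref{eq: comparison} gives $\E f_+(H)\leq Cn5^{-q}$.
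If $H$ has an eigenvalue within $\eta$ of $x$, then $f_+(H)\geq2^{-q}$. This has probability at most $Cn(2/5)^q$.

Suppose that $x\in\mathcal S$. By \eqref{eq: gaussian}, $\phi(B+G)\geq2^{-q}$ w.o.p., so $\E f_-(H)\leq C2^q$.
If $H$ has no eigenvalue within $2\eta$ of $x$, then $f_-(H)\geq5^q/(n+1)$. This also has probability at most $Cn(2/5)^q$.

Both $\spec H$ and $\mathcal S$ lie in the $Cn$-neighborhood of $\spec B$. Within that neighborhood, each of the sets $\mathcal S$ and
$\{x:\,{\rm dist}(x,\mathcal S)\geq3\eta\}$ has an $\eta$-net with at most $Cn^2$ points.
Since $(2/5)^q\leq n^{-18}$, a union bound finishes the proof.
\end{proof}

\section{The spectral norm}

By Theorem~\ref{th: main} with $B=0$, it remains to estimate $\|X_\free\|$. The spectrum of $X_\free$ is symmetric,
so its norm is given by \eqref{eq: lehner}. We need two facts about the map $M\mapsto\E\,XMX$.
For $j\in V_a$, put $\vartheta_j:=1+\min(1,L_0/\tau_a)$, with $L_0$ as in \eqref{eq: T lower}.

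\begin{lemma}\label{l: upper}
If $x\in[0,1/\eps]^n$ is constant on each class, then
$$\E\,X\diag(x)X\preceq\diag\Bigl(\sum_j\vartheta_jw_{ij}x_j\Bigr)_{i\leq n}+L\eps\,{\rm Id}.$$
\end{lemma}
\begin{proof}
We have $\diag(x)\preceq\eps^{-1}\Pi+\sum_\theta x_\theta r_\theta b_\theta b_\theta^t$, where $x_\theta$ is the value of $x$ on the class of $\theta$.
Fix a unit vector $y\in\R^n$, and let $y_a$ be the restriction of $y-\Pi y$ to $N_a$. Up to a negligible error,
$$\E\|\Pi Xy\|^2\leq2\,\E\|\Pi X\Pi\|^2+2\sum_a\E\langle\varphi_a,Xy_a\rangle^2.$$
Since $\langle\varphi_a,X_3y_a\rangle=0$, the bounds \eqref{eq: covariance} and (D1) show that the $a$-th summand is at most $L(\delta^2\sigma^2+\delta^{-1})\|y_a\|^2$.
By \eqref{eq: overlap} and Lemma~\ref{l: X3}, $\E\|\Pi Xy\|^2\lesssim\eps^2$. So the term $\eps^{-1}\Pi$ contributes at most $L\eps$.

It remains to bound $\sum_\theta x_\theta r_\theta\,\E\langle Xb_\theta,y\rangle^2$. As $Xb_\theta=u_\theta-\E u_\theta-X_{jk}b_\theta$,
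this is at most $\sum_\theta x_\theta r_\theta\Var\langle u_\theta,y\rangle+4\sigma/\eps$, by the Cauchy--Schwarz inequality.
Decompose each variance by conditioning on $\mathcal F_\theta$. By Lemma~\ref{l: heavy}, the variances of the conditional means contribute
at most $L\delta^2\sigma^2/\eps\leq L\eps$.
Given $\mathcal F_\theta$, the non-zero coordinates of $u_\theta$ are exchangeable and have a fixed sum. So their covariance matrix vanishes if $T_\theta\leq1$,
and otherwise it is at most $T_\theta/(T_\theta-1)$ times its diagonal. By \eqref{eq: T lower}, up to a negligible error,
$$\E\Cov(u_\theta\,|\,\mathcal F_\theta)\preceq\vartheta_j\diag\bigl(\Var u_\theta(i)\bigr)_{i\leq n}.$$
Finally, $\sum_{\theta\subset V_a}r_\theta\Var u_\theta(i)\leq\sum_{\theta\subset V_a}r_\theta\,\E\langle b_\theta,Xe_i\rangle^2\leq\sum_{j\in V_a}w_{ij}$.
\end{proof}

\begin{lemma}\label{l: lower}
For every $i$, the off-diagonal part $K$ of the covariance matrix of the $i$-th row satisfies $\|K\|_{S_1}\lesssim\eps^2$.
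\end{lemma}
\begin{proof}
Let $i\in V_a$. By Lemma~\ref{l: rows}, the $j$-th absolute row sum of $K$ is at most $3w_{ij}$. So $\|K\|\leq1$, and $K$ is supported on $N_a\times N_a$
up to a negligible error. Hence $\|K\Pi\|_{S_1}\lesssim1/\delta$.
Next, $K({\rm Id}-\Pi)=\sum_\theta r_\theta Kb_\theta b_\theta^t$, and the pairs containing $i$ contribute at most $2$ to the trace norm.
Let $\theta=(j,k)$ be another pair. For $l\neq j,k$ the entry $A_{il}$ is $\mathcal F_\theta$-measurable, so up to a negligible error
$$(Kb_\theta)_l=\Cov(A_{il},u_\theta(i))=\Cov(A_{il},z_\theta(i)).$$
For $l\in\{j,k\}$ we have $|(Kb_\theta)_l|=|K_{jk}|$, and
$|\Cov(A_{il},z_\theta(i))|\leq\E|z_\theta(i)|\leq|p_{ij}-p_{ik}|$ by \eqref{eq: trade}.
Since $z_\theta(i)=0$ when $\theta$ contains $i$, we conclude from \eqref{eq: comparable} that
$$\bigl\|K({\rm Id}-\Pi)-\E\,Xe_ie_i^t(W-\E W)\bigr\|_{S_1}\leq C+C\sum_\theta r_\theta\bigl(|K_{jk}|+\delta w_{ij}\bigr)\lesssim\delta^{-1}+\delta\sigma^2.$$
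In the last step we used that each class contributes at most $1$ to $\sum_\theta r_\theta|K_{jk}|$.
By Lemmas~\ref{l: rows} and~\ref{l: heavy}, the expectation on the left has trace norm at most $\E\|X\|\|W-\E W\|\lesssim\delta\sigma^2$.
Both $\delta^{-1}$ and $\delta\sigma^2$ are at most $\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: main2}]
First take $M=\diag(x)$ in \eqref{eq: lehner}, with $x_j:=1/(\vartheta_j\sigma)$. By Lemma~\ref{l: upper},
$$\|X_\free\|\leq\max_i\bigl(\vartheta_i\sigma+s_i/\sigma\bigr)+L\eps.$$
For $i\in V_a$, the expression in parentheses is at most $2\sigma+2$ if $\tau_a\leq\sigma$, and at most $2\sigma+L_0$ otherwise.
Hence $\|X_\free\|\leq2\sigma+L\eps$.

Next, observe that replacing $M$ by $(M^{-1}+\eps)^{-1}\preceq M$ increases the expression in \eqref{eq: lehner} by at most $\eps$.
So there is $M\succ0$ with $\|M\|\leq1/\eps$ and $M^{-1}+\E\,XMX\preceq(\|X_\free\|+2\eps){\rm Id}$.
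We have $(M^{-1})_{ii}\geq1/M_{ii}$ and $(\E\,XMX)_{ii}=\Tr MK_i$. By Lemma~\ref{l: lower},
$$\frac1{M_{ii}}+\sum_jw_{ij}M_{jj}\leq\|X_\free\|+L\eps,\qquad i\leq n.$$
Therefore $\kappa\leq\|X_\free\|+L\eps$.

Finally, assume that $s_i\geq s$ for all $i$, so that $\vartheta_j\leq1+\min(1,L_0/s)$. By the same truncation, there is $x\in(0,1/\eps]^n$ with
$1/x_i+(wx)_i\leq\kappa+2\eps$ for all $i$, where $w=(w_{ij})$. Averaging over a class and using Jensen's inequality, we get
$$1/(\Pi x)_i+(\Pi wx)_i\leq\kappa+2\eps.$$
By \eqref{eq: comparable}, the off-diagonal entries of $w$ in any block $V_a\times V_{a'}$ agree up to a factor $1+C\delta$ and a negligible error.
A matrix with zero diagonal whose off-diagonal entries are constant on these blocks commutes with $\Pi$.
Thus $w\Pi x\leq(1+C\delta)\Pi wx$ up to a negligible error. Applying \eqref{eq: lehner} and Lemma~\ref{l: upper} to $\Pi x$, we obtain
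$$\|X_\free\|\leq\max_j\vartheta_j\,(1+C\delta)(\kappa+2\eps)+L\eps\leq\kappa+L\eps+L\sigma/s.$$
The three estimates transfer to $\|X\|$ by Theorem~\ref{th: main}.
\end{proof}

\end{document}
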